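# Cooperative Multi-player Bandit Optimization under Arbitrary Oblivious Losses and Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of players chooses actions from compact convex sets, and each player receives a private reward that is an unknown smooth function of all the actions. A network relays some of the time-stamped rewards and nothing else. Bistritz and Bambos proved that the team can converge to the KKT points of the sum of rewards if the network follows an ergodic Markov chain. We characterize all networks that allow this, among those whose losses and delays do not depend on the play. With noiseless rewards, convergence with probability 1 is achievable for all instances if and only if each player receives infinitely many rewards of each other player. A single algorithm suffices. It uses the number of players, but no acknowledgements and no knowledge of the network or the rewards. In the Markov model, with a concave sum and a small enough initial step size, its optimality gap is almost surely $O(\log^2 t/t)$. The algorithm relies on exact reward values. For noise with known variance and bounded fourth moment, and with a known gradient bound, a variant makes the players' unperturbed actions converge under the same network condition, without a rate.

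## 1 Introduction

Turbines in a wind farm and transmitters in a shared band form teams in which every member's reward depends on what all the others do. To increase the sum of rewards, a player has to learn about the rewards of its peers, and it can only do so over a network. How poor can this network be?

Bistritz and Bambos [1] gave a sufficient condition. In their model, players forward reward values over a graph that follows an ergodic Markov chain with a connected union, using any "proper" protocol. Their Theorem 1 shows that, for noiseless and twice continuously differentiable rewards, a reweighted one-point gradient method converges with probability 1 to the KKT points of the sum. The method needs a large enough memory $M$ and a lower bound $\varepsilon_0$ on the stationary delivery probabilities. The theorem gives no rate.

We keep their information model and drop all statistical assumptions on the network, except that it is oblivious to the play. Players know the number of players and their own labels, and they share the turn counter.

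- **An exact condition (Theorem 1).** With noiseless rewards, it is necessary and sufficient that each player hears from each other player infinitely often. Silences may be arbitrarily long, and players may be served at unrelated speeds.
- **Rates (Theorem 2).** With noiseless rewards, we bound the error by the number of times information has crossed the network. In the model of [1], the best squared KKT residual is $O(\log^2t/t)$. For a concave sum and a small enough initial step size, the regret is $O(\log^3T)$, and it is bounded under quadratic growth. These bounds are asymptotic and hold with probability 1.
- **Noise (Theorem 3).** The same condition suffices for the unperturbed actions to converge under noise of known variance and bounded fourth moment, given a bound on the gradients.

The difficulty is that nobody knows who is being left behind. A well-served player may update any number of times while another player waits for one message. The waiting player then adds up gradients measured at unrelated points. Letting each player finish before the next one starts is no remedy, since exact coordinate maximization can cycle away from stationary points [15].

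Our players use the size of their exploration as a place in a queue. The longer a player has gone without updating, the larger its perturbations are relative to those of the others. A player updates only if the rewards it hears are explained by its own perturbations. It can therefore overtake a waiting player only when that player has almost no effect on any reward, and then overtaking is harmless.

### 1.1 Previous Work

The closest work is [1]. Tang, Ren and Li [2] study the same coupled objective with bounded delays. For noiseless smooth costs they obtain order $T^{-1/2}$, both for the convex optimality gap and for the average squared gradient in the unconstrained nonconvex case. Zheng, Javidi and Touri [3] obtain $T^{-1/2+\varepsilon}$ for the latter without knowing the smoothness, also with bounded delays. Wang et al. [4] prove linear convergence to a neighborhood of the optimum, for strongly convex costs on a fixed graph. Theorem 2 has a better dependence on time than [2, 3] and converges to the optimum itself. Unlike those works, it does not track the dependence on the dimension.

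Unbounded delays are mostly studied for agents that exchange iterates and evaluate gradients. Redder, Ramaswamy and Karl [5] need the age of information to be dominated by a variable with some finite moment. The methods in [7, 8] match the step size to the delays or to their growth. The classical theory of total asynchrony requires a contraction property such as diagonal dominance [6]. Walrand [9] treats asynchronous bandit agents that all observe one common objective. We know of no earlier necessary and sufficient network condition for the problem of [1].

Several of our ingredients are borrowed. The queue is modeled on Lamport's bakery algorithm [10]. Signaling through rewards is familiar from multi-player bandits with collisions [11]. Keeping perturbations feasible by moving toward an interior ball follows [1, 12]. The step size is a movement-based adaptive rule in the spirit of [13]. Charging the error of stale gradients to other players' steps is standard under bounded delays [6, 14]. What is new is a queue that runs on perturbation sizes alone, and the proof that it controls staleness under arbitrary delays.

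## 2 Problem Formulation

There are $N\ge2$ players. Player $n$ has a compact convex action set $\mathcal A_n\subset\mathbb R^{d_n}$ that contains the ball of radius $r$ around a point $\theta_n$. It knows $n$, $N$, $\mathcal A_n$, $\theta_n$ and $r$. Let $\mathcal A=\prod_n\mathcal A_n$, let $D$ be its diameter, and let $d=\max_nd_n$.

At turn $t=1,2,\dots$, player $n$ plays $\tilde X_n(t)\in\mathcal A_n$ and receives $y_n(t)=u_n(\tilde X(t))$. On $\mathcal A$, each $u_n$ has an $L$-Lipschitz gradient of norm at most $G$, where $L>0$. This holds for twice continuously differentiable rewards. We write $\nabla_n$ for the gradient with respect to $x_n$, and
$$W=\sum_mu_m,\qquad h(x)=\max_{\mathcal A}W-W(x).$$

**Definition 1 (Delivery pattern).** Player $n$ learns the triple $(m,s,y_m(s))$ at the end of turn $T_{m\to n}(s)\in\{s,s+1,\dots,\infty\}$, where $T_{n\to n}(s)=s$. Nothing else is communicated. The *pattern* is the collection of these times. It may have any law, but it is independent of the players' random choices and unaffected by their actions and rewards.

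**Definition 2 (Persistence).** A pattern is *persistent* if, for all $n,m$, we have $T_{m\to n}(s)<\infty$ for infinitely many $s$. An interval of turns $[a,b]$ is a *sweep* if, for all $n,m$, some $s\in[a,b]$ has $T_{m\to n}(s)\le b$. Let $K(t)$ be the largest number of disjoint sweeps in $[1,t]$.

For example, take any sequence of directed graphs whose infinitely recurring edges form a strongly connected graph. If players forward the newest reward they know of each player, the pattern is persistent.

**Definition 3 (KKT points).** Let $\mathcal C(x)=\prod_n\mathcal C_n(x_n)$ be the normal cone of $\mathcal A$ at $x$. The *residual* is $\rho(x)=\operatorname{dist}(\nabla W(x),\mathcal C(x))$, and the *KKT set* is $\mathcal S=\{x\in\mathcal A:\rho(x)=0\}$.

Under the constraint qualification of [1], $\mathcal S$ is the KKT set used there. If $W$ is concave, $\mathcal S$ is its set of maximizers.

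## 3 The Algorithm

Player $n$ keeps a *pivot* $X_n$, which is its unperturbed action, a *ticket* $J_n$, and an inverse step size $\beta_n$. Its probe targets are $p_{n,i}=\theta_n+r\mathbf e_i$ for $i\le d_n$, and $p_{n,d_n+1}=\theta_n$. Let $R(t)=\lceil\ln^2(t+2)\rceil$.

**Algorithm 1 (for player $n$).** Start with any $X_n\in\mathcal A_n$, with $J_n=n$, and with $\beta_n=\beta_0>0$.

1. **Play.** At every turn $s$, independently draw $Z_n(s)=0$ with probability $1-\frac1{4N}$, and otherwise draw $Z_n(s)$ uniformly from $\{1,\dots,d_n+1\}$. Let $\delta_n(s)=4^{-sJ_n}$. Play $X_n$ if $Z_n(s)=0$. Otherwise, *probe* by playing $X_n+\delta_n(s)(p_{n,Z_n(s)}-X_n)$.
2. **Listen.** Divide the turns into consecutive *attempts*. An attempt that begins at turn $t$ ends at the first turn $b$ by whose end the player knows, for each $m$, at least $2R(t)$ rewards $y_m(s)$ with $s\in[t,b]$. For each $m$, order these turns by time stamp. The first $R(t)$ are its *fitting turns*, and the next $R(t)$ are its *test turns*.
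3. **Fit.** For each $m$, let $v^m$ be the lower median of $y_m$ over the fitting turns, and let $w_0^m=0$. For $i\ge1$, let $w_i^m=(y_m(s)-v^m)/\delta_n(s)$, where $s$ is the first fitting turn with $Z_n(s)=i$. Reject the attempt if there is no such turn.
4. **Test.** Accept the attempt if, for every $m$ and each of its test turns $s$,
$$\left|y_m(s)-v^m-\delta_n(s)\,w^m_{Z_n(s)}\right|\le2^{-t}\delta_n(s).\tag{1}$$
5. **Commit.** If the attempt is accepted, set $\hat g^m=\frac1r(w_i^m-w_{d_n+1}^m)_{i\le d_n}$, $\hat g=\sum_m\hat g^m$ and $\Delta=\Pi_{\mathcal A_n}(X_n+\hat g/\beta_n)-X_n$. At the end of turn $b$, update
$$X_n\leftarrow X_n+\Delta,\qquad\beta_n\leftarrow\beta_n+\|\Delta\|^2,\qquad J_n\leftarrow Nb+n.$$

All actions are feasible by convexity. Under a persistent pattern, every attempt ends. We write $X(s)$ and $J_n(s)$ for the pivots and tickets in force at turn $s$.

Number the commits $e=1,2,\dots$ by turn, breaking ties by player label. The tickets issued increase strictly in this order and exceed all initial tickets. Let $X^e$ be the pivot profile after commit $e$. Let $\Delta_e$, $\hat g_e$ and $\beta_e$ be the step, the estimate and the inverse step size used in that commit.

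## 4 Main Results

**Theorem 1.** *Let the rewards be noiseless.*

1. *If the pattern is persistent with probability 1, then for every $\beta_0>0$, both $X(t)$ and $\tilde X(t)$ in Algorithm 1 converge to the set $\mathcal S$ with probability 1.*
2. *Suppose that persistence fails with positive probability. For every algorithm, even one that knows the law of the pattern and has shared randomness, there are $C^\infty$ rewards with a concave sum for which $\tilde X(t)$ fails to converge to $\mathcal S$ with positive probability.*

**Theorem 2.** *In the setting of Theorem 1, part 1, let $\hat K(t)=1+K(t)/\ln^2(t+2)$. With probability 1, the following hold with constants that may depend on the instance and the realization.*

1. *For every $\beta_0>0$, $\min_{s\le t}\rho(X(s))^2=O(1/\hat K(t))$.*
2. *If $W$ is concave and $\beta_0\ge6N^2L$, then $h(\tilde X(t))=O(1/\hat K(t))$.*
3. *If in addition $h(x)\ge\frac\alpha2\operatorname{dist}(x,\mathcal S)^2$ on $\mathcal A$ for some $\alpha>0$, then $h(\tilde X(t))=O(\exp(-c\hat K(t)))$ for some $c>0$.*

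**Corollary 1.** *Under the network assumptions of [1, Theorem 1], $\liminf_tK(t)/t>0$ with probability 1. Hence the three bounds become $O(\log^2t/t)$, $O(\log^2t/t)$ and $O(\exp(-ct/\log^2t))$. The regret $\sum_{t\le T}h(\tilde X(t))$ is $O(\log^3T)$ in case 2 and $O(1)$ in case 3.*

**Theorem 3.** *Let $y_m(t)=u_m(\tilde X(t))+\xi_m(t)$. Assume that, given the pattern, the past and the random choices of turn $t$, the noise $\xi_m(t)$ has mean zero, variance $\sigma^2$ and a uniformly bounded fourth moment. Assume that the players know $\sigma$ and a number $B\ge\max\{1,GD\}$. If the pattern is persistent with probability 1, then the pivots $X(t)$ of Algorithm 2 (Section 9) converge to $\mathcal S$ with probability 1.*

In the proofs of the positive results we condition on a persistent pattern. This makes all attempt boundaries, fitting turns and test turns deterministic. The letter $C$ denotes finite constants that may depend on the instance and the realization, but not on time indices.

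## 5 Lemma 1 - Certificates

**Lemma 1 (Certificates).** *Run Algorithm 1 with noiseless rewards. To an attempt that begins at turn $t$, assign $\eta=C_02^{-t}$, where $C_0=\sqrt d\,(4+LD^2)/r$. With probability 1, all but finitely many attempts have the following properties, where $n$ is the player making the attempt.*

- **(P1)** *If all pivots and tickets are constant over the turns of the attempt and $n$ holds the smallest ticket, then the attempt is accepted.*
- **(P2)** *If the attempt is accepted, then for each $m$ it contains a turn $s$ such that*
$$\|\hat g^m-\nabla_nu_m(X(s))\|\le\eta,\qquad\|\nabla_{n'}u_m(X(s))\|\le\eta\ \text{ whenever }J_{n'}(s)<J_n(s).$$

*Proof.* Fix $m$. For $x\in\mathcal A$ and $0<\delta\le1$, define
$$\varphi_{n,i}(\delta)=\frac{u_m\big(x_n+\delta(p_{n,i}-x_n),x_{-n}\big)-u_m(x)}{\delta}.$$
This is within $LD^2\delta/2$ of $\langle\nabla_nu_m(x),p_{n,i}-x_n\rangle$. Since $p_{n,i}-p_{n,d_n+1}=r\mathbf e_i$, any numbers $w_i$ satisfy
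$$\max_i|\varphi_{n,i}(\delta)-w_i|\le\varepsilon\ \Longrightarrow\ \left\|\tfrac1r(w_i-w_{d_n+1})_{i\le d_n}-\nabla_nu_m(x)\right\|\le\frac{\sqrt d}{r}(2\varepsilon+LD^2\delta).\tag{2}$$

Let $\mathcal F_s$ be the history before turn $s$. Then $X(s)$ and the tickets at turn $s$ are $\mathcal F_s$-measurable, and $Z(s)=(Z_1(s),\dots,Z_N(s))$ is independent of $\mathcal F_s$. Call a value of $Z(s)$ *solo* if at most one entry is nonzero. We have $\mathbb P(Z(s)=0)\ge\frac34$, and every solo value has probability at least
$$q=\frac{3}{16N(d+1)}.$$

Fix an attempt that begins at turn $t$, and let $R=R(t)$. We exclude two bad events.

The first is that at most half of the fitting turns have $Z(s)=0$, or that some $i\ge1$ is missing from the values of $Z_n$ at those turns. By Hoeffding's inequality, its probability is at most $\exp(-R/8)+(d+1)(1-q)^R$.

For the second, set any undefined $w_i^m$ to zero. Call a test turn $s$ *safe* if (1) would hold for every solo value of $Z(s)$. All fitting turns precede $s$, so $v^m$ and the $w_i^m$ are $\mathcal F_s$-measurable, and so is safety. At an unsafe turn, (1) fails with conditional probability at least $q$. The second bad event is that all test turns are unsafe and all satisfy (1). By successive conditioning, its probability is at most $(1-q)^R$.

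These bounds are summable over $t$, and each player begins at most one attempt per turn. By the Borel-Cantelli lemma, all but finitely many attempts avoid both events for every $m$. Consider such an attempt.

To prove (P1), let $x$ be the constant pivot profile. More than half of the fitting rewards equal $u_m(x)$, so $v^m=u_m(x)$. Put $w_0^*=0$ and $w_i^*=\langle\nabla_nu_m(x),p_{n,i}-x_n\rangle$. At every turn $s$ of the attempt,
$$\left|y_m(s)-v^m-\delta_n(s)w^*_{Z_n(s)}\right|\underset{(a)}{\le}GD\,4^{-s}\delta_n(s)+\tfrac12LD^2\delta_n(s)^2\underset{(b)}{\le}C_14^{-t}\delta_n(s),$$
where $C_1=GD+LD^2/2$. Here (a) holds because all other players have larger tickets, so their probe sizes are at most $4^{-s}\delta_n(s)$, and (b) uses $\delta_n(s)\le4^{-s}\le4^{-t}$. It follows that $|w_i^m-w_i^*|\le C_14^{-t}$. The left side of (1) is then at most $2C_14^{-t}\delta_n(s)$, so the attempt is accepted once $2^t\ge2C_1$.

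To prove (P2), note that an accepted attempt has a safe test turn $s$. Let $x=X(s)$ and $\delta=\delta_n(s)$. Safety for $Z(s)=0$ gives $|u_m(x)-v^m|\le2^{-t}\delta$. Together with safety for the solo probes of $n$, this gives
$$|\varphi_{n,i}(\delta)-w_i^m|\le2\cdot2^{-t}\quad\text{for all }i\ge1.$$
Now let $n'$ have a smaller ticket, so that $\delta'=\delta_{n'}(s)\ge\delta$. When $n'$ probes alone we have $Z_n(s)=0$, so (1) compares the reward with $v^m$. Therefore
$$|\varphi_{n',i}(\delta')|\le2\cdot2^{-t}\delta/\delta'\le2\cdot2^{-t}\quad\text{for all }i\ge1.$$
Both $\delta$ and $\delta'$ are at most $2^{-t}$. Applying (2) to $n$, and to $n'$ with $w_i=0$, proves (P2). □

### 5.1 The Probe Sizes

Consecutive tickets differ in probe size by a factor $4^s$ at turn $s$, and probes can be as small as $4^{-Ns^2}$. Algorithm 1 therefore makes full use of the exact real-valued rewards in the model of [1], and we do not propose it for fixed-precision hardware. Theorem 3 shows that sufficiency of persistence does not depend on exact values, although our rates do.

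## 6 Lemma 2 - Staleness and Residual

**Lemma 2 (Staleness and Residual).** *Consider a run in which every attempt ends and all but finitely many attempts satisfy (P1) and (P2). For commit $e$, let $n(e)$ be its player and $\eta_e$ the number in (P2). Let $X^{a(e)}$ be the pivot profile at the first turn of its attempt, where $a(e)$ counts the commits before that turn. Define*
$$\mu_e=\|\Delta_e\|+\frac{\eta_e}{L},\qquad I_e=\{a(e)+1,\dots,e\},\qquad\Lambda_e^2=\sum_{i\in I_e}\mu_i^2.$$
*Then:*

1. *There are infinitely many commits, and each belongs to at most $N$ of the sets $I_e$.*
2. *For all large $e$, $E_e\triangleq\|\hat g_e-\nabla_{n(e)}W(X^{e-1})\|\le3N^{3/2}L\Lambda_e$.*
3. *If $\sup_e\beta_e<\infty$, then for all large $e$, $\rho(X^e)^2\le C\sum_{f=e-N+1}^e\Lambda_f^2$.*

*Proof.* If commits stopped, (P1) would eventually apply to the holder of the smallest ticket and produce another commit. The sets $I_e$ belonging to one player are disjoint. This proves part 1, and it also shows that $a(e)\to\infty$.

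The key observation is that a player who is overtaken has a small gradient. Let $f$ be large, and suppose that player $n$ makes none of the commits $f+1,\dots,f+N$. We claim that
$$\|\nabla_nu_m(X^j)\|\le L\sum_{i=f+1}^{f+N}\mu_i\qquad\text{for all }m\text{ and all }f\le j\le f+N.\tag{3}$$

There are only $N-1$ other players, so some player $n'$ makes two of these commits, say $e<e'$. At every turn $s$ of the attempt that produced $e'$, we have $X(s)=X^l$ for some $e\le l<e'$. At that turn, the ticket of $n'$ was issued at commit $e$ or later. The ticket of $n$ is initial or was issued at commit $f$ or earlier. Hence $J_n(s)<J_{n'}(s)$.

By (P2), for each $m$ some such $l$ satisfies $\|\nabla_nu_m(X^l)\|\le\eta_{e'}$. Since $\|X^j-X^l\|\le\sum_{i=f+1}^{f+N}\|\Delta_i\|$, the claim follows.

For part 2, let $n=n(e)$ and fix $m$. By (P2), some $l\in\{a(e),\dots,e-1\}$ satisfies $\|\hat g_e^m-\nabla_nu_m(X^l)\|\le\eta_e$. The commits $a(e)+1,\dots,e-1$ are all made by other players. There are two cases.

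- There are fewer than $N$ such commits. Then $|I_e|\le N$, and Lipschitz continuity gives
$$\|\hat g_e^m-\nabla_nu_m(X^{e-1})\|\le L\sum_{i\in I_e}\mu_i\le\sqrt N L\Lambda_e.$$
- There are at least $N$ such commits. Then each of $l$ and $e-1$ lies in a range $\{f,\dots,f+N\}\subseteq\{a(e),\dots,e-1\}$. By (3) and the Cauchy-Schwarz inequality, $\nabla_nu_m(X^l)$ and $\nabla_nu_m(X^{e-1})$ both have norm at most $\sqrt NL\Lambda_e$. Hence
$$\|\hat g_e^m-\nabla_nu_m(X^{e-1})\|\le\eta_e+2\sqrt NL\Lambda_e\le3\sqrt NL\Lambda_e.$$

Summing over $m$ proves part 2.

For part 3, write $\rho^2=\sum_n\rho_n^2$, where $\rho_n(x)=\operatorname{dist}(\nabla_nW(x),\mathcal C_n(x_n))$. If $n$ makes none of the commits $e-N+1,\dots,e$, then $0\in\mathcal C_n(X_n^e)$ and (3) give
$$\rho_n(X^e)\le\|\nabla_nW(X^e)\|\le NL\sum_{i=e-N+1}^e\mu_i.$$
Otherwise, let $f$ be the last of these commits made by $n$. The projection step gives $\hat g_f-\beta_f\Delta_f\in\mathcal C_n(X_n^f)=\mathcal C_n(X_n^e)$, so
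$$\rho_n(X^e)\le\beta_f\|\Delta_f\|+E_f+NL\sum_{i=f}^e\|\Delta_i\|.$$
Since $\|\Delta_i\|\le\mu_i\le\Lambda_i$, part 2 bounds both cases by $C\sum_{i=e-N+1}^e\Lambda_i$. Squaring and summing over $n$ completes the proof. □

## 7 Proof of Theorem 1

Lemma 2 charges each gradient error to steps that were actually taken, and each step is charged at most $N$ times. We show that the gain from the steps pays for these charges.

*Proof of part 1.* By Lemma 1, Lemma 2 applies with probability 1. The attempts of a player begin at distinct turns, so $\sum_e\eta_e^2<\infty$.

Let $\kappa=N^2L$. For all large $e$,
$$\begin{aligned}W(X^e)-W(X^{e-1})&\underset{(a)}{\ge}\left(\beta_e-\frac{NL}2\right)\|\Delta_e\|^2-E_e\|\Delta_e\|\\&\underset{(b)}{\ge}\left(\beta_e-\frac{7\kappa}2\right)\|\Delta_e\|^2-\frac{3\kappa}{4N}\Lambda_e^2.\end{aligned}\tag{4}$$
In (a) we used that $\nabla W$ is $NL$-Lipschitz and that the projection step satisfies $\langle\hat g_e,\Delta_e\rangle\ge\beta_e\|\Delta_e\|^2$. In (b) we used $E_e\|\Delta_e\|\le3\kappa\|\Delta_e\|^2+E_e^2/(12\kappa)$ and part 2 of Lemma 2.

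By part 1 of Lemma 2, for every $e'$,
$$\sum_{e\le e'}\Lambda_e^2\le N\sum_{i\le e'}\mu_i^2\le2N\sum_{i\le e'}\|\Delta_i\|^2+C.$$
Since $W$ is bounded, summing (4) gives
$$\sum_{e\le e'}(\beta_e-5\kappa)\|\Delta_e\|^2\le C,\tag{5}$$
with $C$ independent of $e'$.

By the update rule for $\beta_n$, the commits of one player with $\beta_e<6\kappa$ contribute at most $6\kappa+D^2$ to $\sum_e\|\Delta_e\|^2$. Every other commit has $\beta_e-5\kappa\ge\kappa$. Thus (5) implies $\sum_e\|\Delta_e\|^2<\infty$. In particular, $\sup_e\beta_e<\infty$ and $\sum_e\Lambda_e^2<\infty$. Part 3 of Lemma 2 now gives
$$\sum_e\rho(X^e)^2<\infty.\tag{6}$$

The normal cone map has a closed graph, so every limit point of $X^e$ lies in $\mathcal S$. By compactness, $\operatorname{dist}(X^e,\mathcal S)\to0$. The number of commits before turn $t$ tends to infinity, so $X(t)$ converges to $\mathcal S$. Finally, $\|\tilde X(t)-X(t)\|\le D4^{-t}$. □

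*Proof of part 2.* For some pair $n\ne m$, with positive probability player $n$ learns only finitely many rewards of $m$. Let $u_m(x)=-\|x_n-\theta_n\|^2$, and let all other rewards be zero. If the algorithm fails on this instance, we are done. Otherwise, $\tilde X_n(t)\to\theta_n$ with probability 1.

Let $P$ be the random set of actions $\tilde X_n(s)$ with $T_{m\to n}(s)<\infty$. It is finite with positive probability. Hence, for some $0<\varepsilon<r$, the event
$$\mathcal E=\{\text{no }z\in P\text{ satisfies }0<\|z-\theta_n\|<\varepsilon\}$$
has positive probability.

Choose a $C^\infty$ function $\psi$ supported in the open ball of radius $\varepsilon$ around $\theta_n$, with $\psi(\theta_n)=0$, $\nabla\psi(\theta_n)\ne0$ and $\|\nabla^2\psi\|\le1$. Replace $u_m(x)$ by $u_m(x)+\psi(x_n)$. The new sum is concave, and $x_n\ne\theta_n$ is the same point in all its maximizers.

Run the algorithm on both instances with the same pattern and the same randomness. On $\mathcal E$, the function $\psi$ vanishes on $P$. By induction over turns, player $n$ has the same observations and plays the same actions in both runs. Thus $\tilde X_n(t)\to\theta_n$ almost surely on $\mathcal E$ in the second instance too, so the algorithm fails there. □

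The same argument applies to any sequence that the players compute from their observations, such as their pivots. It also applies with additive i.i.d. noise, by using the same noise in both runs.

## 8 Proof of Theorem 2

We divide time into epochs in which every player is heard enough, and then sum (4) over epochs.

*Proof.* Starting from turn 1, let each *epoch* be the shortest interval, following the previous one, that contains a complete attempt of every player. Let $k(t)$ be the number of epochs that end before turn $t$.

An interval in $[1,t]$ with $4R(t)$ disjoint sweeps contains a complete attempt of every player. Indeed, the attempt in progress at its start ends within the first $2R(t)$ sweeps, and the next attempt ends within the remaining ones. By induction over epochs, $k(t)\ge\lfloor K(t-1)/(4R(t))\rfloor$. Since $K(t-1)\ge K(t)-1$ and $R(t)\le2\ln^2(t+2)$, this gives
$$k(t)+2\ge\hat K(t)/8.\tag{7}$$

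Let $e_k$ be the number of commits up to the end of epoch $k$. We use two facts for large $k$.

- Epoch $k$ contains a commit. Otherwise, (P1) would apply to the complete attempt of the smallest ticket holder. Thus $e_k>e_{k-1}$.
- An attempt that ends in epoch $k+1$ began in epoch $k$ or later, since its player begins an attempt in epoch $k$. Hence $e>e_k$ implies $a(e)\ge e_{k-1}$. Such attempts begin at turn $k$ or later, so $\sum_{e>e_k}\eta_e^2\le C4^{-k}$.

The profile $X^{e_k}$ is the pivot at the first turn of epoch $k+1$. Part 1 of the theorem therefore follows from (6) and (7).

Now assume that $W$ is concave and $\beta_0\ge6\kappa$. Define
$$V_k=4^{-k}+\sum_{e>e_k}\mu_e^2,\qquad U_k=V_{k-N-1}-V_k.$$
These sequences are positive and bounded, and $V_k$ is decreasing. Also, $U_k$ is at least $4^{-k}$ and at least $\sum_{e_{k-1}<i\le e_k}\mu_i^2$.

Summing (4) over $e_k<e\le e'$ gives
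$$\begin{aligned}h(X^{e_k})-h(X^{e'})&\underset{(a)}{\ge}\frac{5\kappa}2\sum_{e_k<e\le e'}\|\Delta_e\|^2-\frac{3\kappa}4\sum_{e_{k-1}<i\le e'}\mu_i^2\\&\underset{(b)}{\ge}\kappa\sum_{e_k<e\le e'}\|\Delta_e\|^2-CU_k.\end{aligned}$$
Here (a) uses $a(e)\ge e_{k-1}$ and part 1 of Lemma 2. In (b), the terms with $i\le e_k$ are bounded by $U_k$, and the others by $\mu_i^2\le2\|\Delta_i\|^2+2\eta_i^2/L^2$. Since $h\ge0$ and $e'$ is arbitrary,
$$V_k+\sup_{e\ge e_k}h(X^e)\le C\big(h(X^{e_k})+U_k\big).\tag{8}$$

The last $N$ commits up to $e_k$ all come after $e_{k-N}$, so their sets $I_f$ lie in $(e_{k-N-1},e_k]$. Part 3 of Lemma 2 gives $\rho(X^{e_k})^2\le CU_k$. Moreover, if $x^*$ is the maximizer nearest to $x$, concavity gives
$$h(x)\le\langle\nabla W(x),x^*-x\rangle\le\rho(x)\operatorname{dist}(x,\mathcal S).\tag{9}$$

For part 2, (9) yields $h(X^{e_k})\le C\sqrt{U_k}$. By (8),
$$V_k^2\le CU_k,\qquad\sup_{e\ge e_k}h(X^e)\le C\sqrt{U_k}.\tag{10}$$
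For a large fixed $k_0$, put $z_j=V_{k_0+j(N+1)}$, so that $z_j^2\le C(z_{j-1}-z_j)$. If $z_j\ge z_{j-1}/2$, then $1/z_j-1/z_{j-1}\ge1/(2C)$. Otherwise, this difference is at least $1/z_0$. Hence $V_k=O(1/k)$.

It follows that $\sum_{j=k}^{2k}U_j\le(N+1)V_{k-N-1}=O(1/k)$, so some $j\in[k,2k]$ has $U_j=O(1/k^2)$. Applying (10) at this $j$ gives $\sup_{e\ge e_{2k}}h(X^e)=O(1/k)$.

For part 3, (9) and quadratic growth give $h\le2\rho^2/\alpha$. Then (8) becomes
$$V_k+\sup_{e\ge e_k}h(X^e)\le C(V_{k-N-1}-V_k).$$
Thus $V_k$ decays geometrically, and so does the supremum.

In both cases, $X(t)=X^e$ for some $e\ge e_{k(t)}$, and probing changes $h$ by at most $NGD4^{-t}$. Parts 2 and 3 follow from (7) and $\hat K(t)\le t+1$. □

*Proof of Corollary 1.* We use [1, Lemma 1]. It states that the graph, together with the record of which rewards of the last $M$ turns each player knows, is an ergodic Markov chain on a finite state space after turn $M$. It also states that, for each $n,m$, the states in which $n$ currently knows $y_m(t-M)$ have positive stationary probability.

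Hence there are $\ell>M$ and $c>0$ with the following property. From any state, with probability at least $c$, the chain visits such a state for every pair $n,m$ during the last $\ell-M$ of the next $\ell$ turns. Those $\ell$ turns then form a sweep. The strong law for bounded martingale differences, applied to consecutive blocks of $\ell$ turns, gives $\liminf_tK(t)/t\ge c/\ell$. The rates follow from Theorem 2, and the regret bounds follow by summation. □

## 9 Lemma 3 - Certificates under Noise

With noise, a probe that shrinks at every turn cannot be resolved from sparse samples. We therefore tie the probe size to the ticket alone, and let waiting players also probe at smaller scales. Define
$$\delta_1=\tfrac12,\qquad\tau_j=2^{-j}\delta_j,\qquad\delta_{j+1}=\frac{\tau_j}{8B}.$$
Then $\delta_j$ is decreasing and $\delta_j\le2^{-j}$.

**Algorithm 2** is Algorithm 1 with the following changes.

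1. **Play.** Also draw an independent offset with $\mathbb P(H_n(s)=i)=2^{-i-1}$ for $i\ge0$, and probe with size $\delta_{J_n+H_n(s)}$. The *label* $Z_n'(s)$ is $Z_n(s)$ if $H_n(s)=0$, and is $0$ otherwise.
2. **Listen.** Use $R(t)=\lceil t^2\tau_{Nt}^{-4}\rceil$.
3. **Fit.** Let $\bar y_i^m$ be the average of $y_m$ over the fitting turns with label $i$, and reject if a label is missing. Put $w_i^m=(\bar y_i^m-\bar y_0^m)/\delta_{J_n}$.
4. **Test.** Accept if, for every $m$, the average of $(y_m(s)-\bar y^m_{Z_n'(s)})^2$ over the test turns is at most $\sigma^2+\tau_{J_n}^2$.

**Lemma 3 (Certificates under Noise).** *In the setting of Theorem 3, with probability 1, all but finitely many attempts satisfy (P1) and (P2) with $\eta=C2^{-J/2}$, where $J$ is the player's ticket during the attempt.*

*Proof.* Fix $m$ and an attempt of player $n$ that begins at turn $t$. Write $R=R(t)$ and $\tau=\tau_J$. The ticket $J$ is $\mathcal F_t$-measurable and at most $Nt$, so $R\tau^4\ge t^2$. All probability bounds below are conditional on $\mathcal F_t$.

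Each label has probability at least $q/2$ at every turn. By Chebyshev's inequality, each label occurs in at least $qR/4$ fitting turns, except with probability $O(1/R)$. The sum of the noise over the fitting turns with a given label is a martingale sum of variance at most $R\sigma^2$. Hence, except with probability $O(1/(R\tau^2))$, the average noise for every label is at most $\tau/4$ in absolute value. Call the event that all this holds $\mathcal G$. It is determined before the first test turn, and on it $|\bar y_i^m|\le\max_{\mathcal A}|u_m|+1$.

For a test turn $s$, define
$$F(s)=\mathbb E\left\{\big(u_m(\tilde X(s))-\bar y^m_{Z'_n(s)}\big)^2\,\middle|\,\mathcal F_s\right\}.$$
On $\mathcal G$, the variables $(y_m(s)-\bar y^m_{Z_n'(s)})^2-\sigma^2-F(s)$ are martingale differences. The fourth moment assumption bounds their conditional variances. Hence their average over the test turns is at most $\tau^2/2$ in absolute value, except with probability $O(1/(R\tau^4))$.

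The total failure probability is $O(t^{-2})$. By the Borel-Cantelli lemma, all but finitely many attempts satisfy these bounds for every $m$. Consider such an attempt.

In the situation of (P1), every probe other than an offset-zero probe of $n$ has size at most $\delta_{J+1}$. Thus $u_m(\tilde X(s))$ is always within $GD\delta_{J+1}\le\tau/8$ of a number that depends only on the label. The corresponding $\bar y_i^m$ is within $3\tau/8$ of that number. So $F(s)\le\tau^2/4$ at every test turn, and the test average is at most $\sigma^2+3\tau^2/4$. The attempt is accepted.

For (P2), acceptance implies that $F(s)\le2\tau^2$ at some test turn $s$. Consider these outcomes of the random choices at that turn:

- nobody probes;
- player $n$ probes alone, toward a given target, with size $\delta_J$;
- a player $n'$ with $J_{n'}(s)<J$ probes alone, toward a given target, with size $\delta_{J-1}$.

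Each has conditional probability at least $q2^{-J}$. For each of them, the resulting value of $u_m$ therefore differs from the corresponding $\bar y_i^m$ by at most
$$\tau\sqrt{2\cdot2^J/q}=\varepsilon\delta_J,\qquad\text{where }\varepsilon=\sqrt{2/q}\,2^{-J/2}.$$
The first and third outcomes both have label $0$. Hence, at $x=X(s)$ and for all $i\ge1$,
$$|\varphi_{n,i}(\delta_J)-w_i^m|\le2\varepsilon,\qquad|\varphi_{n',i}(\delta_{J-1})|\le2\varepsilon\,\delta_J/\delta_{J-1}\le2\varepsilon.$$
Both probe sizes are at most $2^{1-J}$, so (2) gives (P2). □

*Proof of Theorem 3.* Each ticket is used in at most one commit, so Lemma 3 gives $\sum_e\eta_e^2<\infty$. Lemma 2 and the proof that $X(t)$ converges to $\mathcal S$ in Section 7 use only this bound, (P1), (P2), the commit rule, and the fact that every attempt ends. They apply unchanged. □

In Algorithm 2, a player that stops committing keeps probing at a fixed scale. For this reason, Theorem 3 concerns the pivots and makes no claim about the played actions.

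## 10 Conclusions

For smooth noiseless rewards and networks that are oblivious to the play, the Markov assumption of [1] can be replaced by the weakest possible condition: every player is heard by every other player infinitely often. The same algorithm gives convergence rates in terms of how often this happens. We leave open whether this condition suffices when the noise variance is unknown or the network reacts to the actions, and whether the rates can be attained with moderate numerical precision.
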